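# A Short Proof of Strict Admission Separations for Order-Two Rényi Histories

Claude

*Autonomous unpublished manuscript*

## Abstract

An accountant that knows the past only through Rényi differential privacy bounds can keep a new request's full privacy profile or reduce it to moments. Anonymous (2027) proved that this choice can change admission. The theorem concerns a sufficiently small bidirectional order-two record and an independent request, either randomized response with likelihood ratio $a\ge a_0\simeq2.4812$ or Gaussian with strength $0<\mu\le4$. We give a shorter, self-contained proof of the whole statement. One quadratic identity checks both aggregate witnesses. The Gaussian gap follows from Jensen's inequality and the concavity of $\tanh$, which replace a nested derivative-sign analysis and a Mills-ratio estimate. The argument tolerates four times the original historical slack. With different witnesses and their own slack conditions, it also covers every $a>1$ and every $\mu>0$.

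## 1 Introduction

A proposed data release is safe to admit when its composition with every possible past meets the privacy budget. Rényi differential privacy (RDP) describes the past through likelihood-ratio moments. Multiplying these by the moments of the request gives a valid summary, but that summary also allows laws that no composition with the request can produce.

The main result of Anonymous (2027, Theorem 2, proved there as Theorems 13 and 14) shows that these additional laws can block a safe release. We call that work the source paper. Its proof bounds the contribution of the history, exhibits two aggregate laws, and establishes

$$\tanh t>2\Phi(t)-1,\qquad 0<t\le2, \tag{1}$$

where $\Phi$ is the standard-normal distribution function. Inequality (1) takes most of the effort. The difference of its two sides is not monotone, so the source paper determines its shape through two further auxiliary functions and then estimates a Gaussian tail.

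We instead square each side and subtract it from one. An exponential then fits between them:

$$1-\tanh^2t\;<\;e^{-2t^2/\pi}\;\le\;1-\{2\Phi(t)-1\}^2,\qquad 0<t\le2. \tag{2}$$

Each half of (2) has a one-line derivation.

Section 3 defines the two admission values, Section 4 states the separations, and Section 5 compares the proofs. Appendix A completes the proof of the theorem without invoking any result of the source paper or the other references. The source paper's duality and numerical results are separate from this theorem and are not treated here.

## 2 Related Work

RDP accounting is due to Mironov (2017), and Riess et al. (2026) show that binary experiments determine its optimal conversion to a trade-off guarantee. The admission problem, the division into an upper bound and an aggregate witness, and both witnesses used for Theorem 1 come from the source paper. Its proof is the only earlier proof of the full statement that we know.

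Dong et al. (2022, Proposition B.7) compare the same randomized-response and Gaussian experiments and obtain (1) for sufficiently small $t$ by Taylor expansion. The sharp conversion of Chen et al. (2026, Theorems 6 and 7) implies a Gaussian gap at every $\mu>0$ through a different witness, so the existence of a gap beyond $\mu=4$ is not new. Their Theorem 15 could also reduce (1) to its endpoint. That route needs a concavity theorem for the normal quantile of the logistic function, followed by a tail estimate.

Our ingredients are classical. The right half of (2) is the inequality of Williams (1946) and Pólya (1949), which we reprove by the classical device of integrating over a square. Exponential bounds for $\cosh$ of the type in the left half appear, for example, in Bagul (2017). The two-point moment formulas are standard and are recorded by Sason (2026, Remark 1). The Gaussian witness in Proposition 2 is the equality case of a symmetric chi-squared bound (Reid & Williamson, 2009, Corollary 1). Our contribution is the shorter proof assembled from these facts, chiefly the observation that (2) covers the entire required range.

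## 3 Admission from an Order-Two Receipt

**Historical receipt.** Fix an ordered pair of neighboring datasets. Likelihood ratios have the form $dP/dQ$, and expectations are taken under $Q$. For $\eta\ge0$, a history is compatible with the receipt when its likelihood ratio satisfies

$$X>0,\qquad \mathbb EX=1,\qquad \mathbb EX^2\le1+\eta,\qquad \mathbb EX^{-1}\le1+\eta.$$

**Fixed request.** The request $F$ has a likelihood ratio $Y>0$ with mean one, independent of $X$. With $z_+=\max\{z,0\}$, its profile and worst composed value are

$$h_F(\gamma)=\mathbb E(Y-\gamma)_+,\qquad W_F(\gamma)=\sup_{X\text{ compatible}}\mathbb E(XY-\gamma)_+.$$

Conditioning on $X$ turns the last expectation into $\mathbb E[Xh_F(\gamma/X)]$, the form used in the source paper.

Two families are needed. Symmetric randomized response $F_a$, for $a>1$, has $Y=a$ with probability $1/(a+1)$ and $Y=1/a$ otherwise. The Gaussian request $G_\mu$, for $\mu>0$, has normal $\log Y$ with variance $\mu^2$. Its mean is $-\mu^2/2$ under $Q$ and $\mu^2/2$ under $P$.

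**Multiplied moments.** Fix any finite bounds $N^+\ge\mathbb EY^2$ and $N^-\ge\mathbb EY^{-1}$. The aggregate value is

$$C_{\rm agg}(\gamma)=\sup\left\{\mathbb E(Z-\gamma)_+:\ Z>0,\ \mathbb EZ=1,\ \mathbb EZ^2\le(1+\eta)N^+,\ \mathbb EZ^{-1}\le(1+\eta)N^-\right\}.$$

Call a positive, mean-one $Z$ a *witness* if $\mathbb EZ^2\le\mathbb EY^2$ and $\mathbb EZ^{-1}\le\mathbb EY^{-1}$. Every witness gives $C_{\rm agg}(\gamma)\ge\mathbb E(Z-\gamma)_+$, whatever the values of $\eta$ and $N^\pm$.

## 4 When Multiplied Moments Block Admission

The history can add only a limited amount to the request's own value. Since $XY-\gamma=(Y-\gamma)+Y(X-1)$,

$$(XY-\gamma)_+\le(Y-\gamma)_++Y(X-1)_+.$$

Mean one and Cauchy–Schwarz give $\mathbb E(X-1)_+=\frac12\mathbb E|X-1|\le\frac12\sqrt\eta$. By independence,

$$W_F(\gamma)\le h_F(\gamma)+\tfrac12\sqrt\eta. \tag{3}$$

A witness whose value exceeds this bound separates the two accountants.

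**Theorem 1 (Strict separations).** *Assume the order-two receipt and independent request of Section 3.*

**Randomized response.** *Let $a_0\simeq2.4812$ be the largest real root of $q(a)=a^3-2a^2-2a+2$. For $F=F_a$ with $a\ge a_0$,*

$$W_{F_a}(2a-1)\le\tfrac12\sqrt\eta,\qquad C_{\rm agg}(2a-1)\ge p_a:=\frac1{2a^2+3a-1}.$$

*In particular, $W_{F_a}(2a-1)<C_{\rm agg}(2a-1)$ if $\eta<4p_a^2$.*

**Gaussian DP.** *For $F=G_\mu$ with $0<\mu\le4$,*

$$W_{G_\mu}(1)\le2\Phi(\mu/2)-1+\tfrac12\sqrt\eta,\qquad C_{\rm agg}(1)\ge\tanh(\mu/2),$$

*and $\Delta_G(\mu):=\tanh(\mu/2)-\{2\Phi(\mu/2)-1\}$ is positive. In particular, $W_{G_\mu}(1)<C_{\rm agg}(1)$ if $\eta<4\Delta_G(\mu)^2$.*

The source theorem has $\sqrt\eta$ in both upper bounds and requires $\eta<p_a^2$ or $\eta<\Delta_G(\mu)^2$. It therefore follows in full. A cap $\delta_B$ with $W_F(\gamma)\le\delta_B<C_{\rm agg}(\gamma)$ holds for every compatible composition, yet cannot be certified from the multiplied moments.

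The restrictions on $a$ and $\mu$ belong to the particular values $p_a$ and $\tanh(\mu/2)$. Witnesses that use the request's entire variance remove them.

**Proposition 2 (All request strengths).** *In the setting of Section 3, for $F=F_a$ with any $a>1$,*

$$C_{\rm agg}(2a-1)\ge p_a^*:=\frac{(a-1)^2}{(a-1)^2+a(2a-1)^2}>0.$$

*For $F=G_\mu$ with any $\mu>0$,*

$$C_{\rm agg}(1)\ge\tau_\mu:=\sqrt{\frac{e^{\mu^2}-1}{e^{\mu^2}+3}}>2\Phi(\mu/2)-1.$$

*The separations at these thresholds are strict if $\eta<4(p_a^*)^2$ and $\eta<4\{\tau_\mu-2\Phi(\mu/2)+1\}^2$, respectively.*

Appendix B proves this extension, which is not needed for Theorem 1.

## 5 What the Shorter Proof Removes

Table 1 lists the steps that differ. The main saving is in the Gaussian gap, where we locate no critical point and estimate $\Phi$ at no particular argument. The saving for randomized response is smaller. When the two atoms of a law have product at least one, its reverse moment is at most its forward moment, so only one constraint needs checking.

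Table 1: Steps in the two proofs of the separation theorem.

| Step | Source paper | This proof |
|---|---|---|
| Historical contribution | A separate argument for each family, one through the profile theorem | Inequality (3) for both |
| Randomized-response witness | Two moment calculations and two cubic inequalities | One variance comparison |
| Gaussian gap on the interval | Nested sign analysis of the difference, a log-density ratio, and $2\tanh t-t$ | Jensen's inequality and concavity of $\tanh$ |
| Numerical input for the gap | Endpoint signs of all three functions, one through a Mills-ratio bound | $2-\log2>4/\pi$ |

## 6 Conclusion

Both order-two separations follow from subadditivity of the positive part, the moments of a two-point law, and the exponential comparison (2). The same tools give a gap at every nontrivial strength in both request families when the historical slack is small enough. The slack conditions are sufficient, and we do not claim that they are sharp.

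## References

Anonymous. Privacy admission from incomplete Rényi differential privacy histories. Submission to ICLR, 2027.

Yogesh J. Bagul. Inequalities involving circular, hyperbolic and exponential functions. *Journal of Mathematical Inequalities*, 11(3):695–699, 2017.

Yu-Wei Chen, Aaradhya Pandey, and Jordan Awan. Optimal conversion from zero-concentrated to Gaussian differential privacy, 2026. arXiv:2611.01218.

Jinshuo Dong, Aaron Roth, and Weijie J. Su. Gaussian differential privacy. *Journal of the Royal Statistical Society Series B*, 84(1):3–37, 2022. arXiv:1905.02383.

Ilya Mironov. Rényi differential privacy. In *IEEE 30th Computer Security Foundations Symposium*, pp. 263–275, 2017.

George Pólya. Remarks on computing the probability integral in one and two dimensions. In *Proceedings of the Berkeley Symposium on Mathematical Statistics and Probability*, pp. 63–78, 1949.

Mark D. Reid and Robert C. Williamson. Generalised Pinsker inequalities, 2009. arXiv:0906.1244.

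Anneliese Riess, Juan Felipe Gomez, Flavio du Pin Calmon, Julia Anne Schnabel, and Georgios Kaissis. Optimal conversion from Rényi differential privacy to $f$-differential privacy, 2026. arXiv:2602.04562.

Igal Sason. Relative entropy under ordered chi-squared constraints: Sharp bounds and extremizers, 2026. arXiv:2611.24607.

J. D. Williams. An approximation to the probability integral. *Annals of Mathematical Statistics*, 17(3):363–365, 1946.

## A Proof of the Strict Separations

### A.1 Two-point laws

For $0<\ell<1<u$, let $Z_{\ell,u}$ be the mean-one variable with values in $\{\ell,u\}$. Its mass at $u$ is $(1-\ell)/(u-\ell)$.

**Lemma 3 (Two-point moments).** *With $v=(u-1)(1-\ell)$,*

$$\mathbb EZ_{\ell,u}^2=1+v,\qquad \mathbb EZ_{\ell,u}^{-1}=1+\frac v{\ell u}.$$

*Proof.* The variable satisfies $Z^2=(\ell+u)Z-\ell u$. Take expectations before and after dividing by $Z$, and use $v=\ell+u-\ell u-1$. □

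### A.2 The Gaussian gap

**Lemma 4 (Exponential comparison).** *The right inequality in (2) holds for every $t>0$, and the left holds for $0<t\le2$. Consequently (1) holds.*

*Proof.* Write the boundary of the square $[-t,t]^2$ in polar coordinates as $r=\rho(\theta)$. Its area is $\int_0^{2\pi}\frac12\rho^2\,d\theta=4t^2$. Compute the standard Gaussian mass outside the square using $\int_\rho^\infty re^{-r^2/2}\,dr=e^{-\rho^2/2}$, and apply Jensen's inequality:

$$1-\{2\Phi(t)-1\}^2=\int_0^{2\pi}e^{-\rho^2/2}\,\frac{d\theta}{2\pi}\;\ge\;\exp\left(-\int_0^{2\pi}\frac{\rho^2}2\,\frac{d\theta}{2\pi}\right)=e^{-2t^2/\pi}.$$

Now let $0<t\le2$. Since $\tanh$ is concave on $[0,\infty)$ and vanishes at zero, $\tanh(ts/2)\ge(t/2)\tanh s$ for $s\ge0$. Hence

$$\log\cosh t=\frac t2\int_0^2\tanh(ts/2)\,ds\;\ge\;\frac{t^2}4\log\cosh2\;>\;\frac{t^2}\pi,$$

because $\log\cosh2>2-\log2>1.3>4/\pi$. Thus $1-\tanh^2t=(\cosh t)^{-2}<e^{-2t^2/\pi}$. Both sides of (1) are positive, so (2) implies (1). □

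### A.3 Proof of Theorem 1

**Randomized response.** The request is $Y=Z_{1/a,a}$, so Lemma 3 gives $\mathbb EY^2=\mathbb EY^{-1}=1+(a-1)^2/a$. Since $Y\le a<2a-1$, we have $h_{F_a}(2a-1)=0$, and (3) gives the upper bound.

Take $u=2a$ and $\ell=1-1/(a+2)$. Then $\ell u>1$, so by Lemma 3, $Z_{\ell,u}$ is a witness provided

$$\frac{2a-1}{a+2}\le\frac{(a-1)^2}a.$$

Clearing denominators turns this into $q(a)\ge0$, which holds for $a\ge a_0$. Only the atom $u$ exceeds the threshold $2a-1$. It does so by one and has mass $1/\{(2a-1)(a+2)+1\}=p_a$. Therefore $C_{\rm agg}(2a-1)\ge p_a$.

**Gaussian DP.** The lognormal moments are $\mathbb EY^2=\mathbb EY^{-1}=e^{\mu^2}$. Also $h_{G_\mu}(1)=P(Y>1)-Q(Y>1)=2\Phi(\mu/2)-1$, so (3) gives the upper bound.

Take $u=1/\ell=e^\mu$. By Lemma 3, both moments of $Z_{\ell,u}$ equal

$$2\cosh\mu-1\le\cosh^2\mu\le e^{\mu^2}.$$

The first inequality is $(\cosh\mu-1)^2\ge0$, and the second follows by integrating $\tanh s\le s$ over $[0,\mu]$. Thus $Z_{\ell,u}$ is a witness. Its value at threshold one is $(u-1)/(u+1)=\tanh(\mu/2)$. Lemma 4 with $t=\mu/2$ gives $\Delta_G(\mu)>0$.

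In each case, the stated condition on $\eta$ places the upper bound strictly below the witness value. □

## B Extension to All Request Strengths

*Proof of Proposition 2.* For randomized response, put $v=(a-1)^2/a$, $u=2a$, and $\ell=1-v/(2a-1)$. Then $1>\ell>1-v/(a-1)=1/a$, so $\ell u>1$. Since $(u-1)(1-\ell)=v$, Lemma 3 makes $Z_{\ell,u}$ a witness. Its value at threshold $2a-1$ is its mass at $u$, namely $v/\{v+(2a-1)^2\}=p_a^*$.

For the Gaussian request, put $u=1/\ell=(1+\tau_\mu)/(1-\tau_\mu)$. Both moments of $Z_{\ell,u}$ equal $u+u^{-1}-1=4/(1-\tau_\mu^2)-3=e^{\mu^2}$. It is therefore a witness, with value $(u-1)/(u+1)=\tau_\mu$ at threshold one. The arithmetic–geometric mean inequality and Lemma 4 give

$$1-\tau_\mu^2=\frac4{e^{\mu^2}+1+1+1}\le e^{-\mu^2/4}<e^{-\mu^2/(2\pi)}\le1-\{2\Phi(\mu/2)-1\}^2.$$

Hence $\tau_\mu>2\Phi(\mu/2)-1$. The request moments and profile values computed in Appendix A.3 hold for all $a>1$ and $\mu>0$, so (3) gives both strictness conditions. □
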